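# Near-Optimal Relative-Error Coresets for L1-Depth in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** L1-depth is a parameter-free angle-based outlier factor, but evaluating it at one point reads the whole data set. Its known sampling estimators have additive error, which says little about outliers, whose depth is small.

We show that one small weighted subset of the data preserves the depth $D(p)$ of *every* point $p\in\mathbb R^d$ up to error $\epsilon(D(p)+\tau)$. With $L=\log_2(1/\tau)$, the subset has $O(\epsilon^{-2}L\log(L/\epsilon))$ points, whatever the data size $n$ and the dimension $d$. A randomized algorithm finds it in near-linear time, and a subset larger by polylogarithmic factors can be maintained in one pass. For $\tau=1/n$ the error is purely relative at all data points. The same subset preserves the first two moments of the angles in the same sense.

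We also determine the optimal size. For $\epsilon,\tau$ below absolute constants, the worst-case number of points needed to preserve depth is $L\cdot\min\{\sqrt d/\epsilon,\,1/\epsilon^2\}$, up to factors polylogarithmic in $L/\epsilon$. The upper bound with $\sqrt d/\epsilon$ is an existence result.

## 1 Introduction

An outlier detector gives each point a score and reports the points with extreme scores. For high-dimensional data, Kriegel et al. [10] proposed to score a point by the spread of the angles under which it sees pairs of data points. Computing such scores directly takes cubic time. Pham and Pagh [17] estimated the variance of angles (VOA) in near-linear time by random hyperplanes.

Pham [16] then observed that the L1-depth of statistics [19,21] is itself an angle-based score, which costs only $O(dn)$ per point. He proposed to estimate it from $\sqrt n$ uniform samples, by an algorithm named SamDepth. He also pointed out that angle-based scores can be used to classify new points, provided that they can be evaluated cheaply. Recently, Gnettner et al. [7] proved dimension-invariant uniform consistency of the empirical L1-depth.

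Two difficulties remain.

- These guarantees are additive, while outliers are the points with small scores. For data on a line, SamDepth returns $0$ for the $k$-th smallest point with probability $1-O(k/\sqrt n)$. It therefore cannot rank the most extreme points.
- Scoring new points requires a summary of the data that is accurate in all of space. It was not known whether a small summary can have relative error.

On a line, L1-depth is essentially twice the smaller tail mass. The second question is then the well-studied problem of relative-error quantile sketches, which have size about $\epsilon^{-1}\log(\epsilon n)$ [6,9].

In higher dimensions, other common scores have no such summaries by subsets. If $n$ points in the plane are in convex position, each has halfspace depth $1/n$, and omitting one makes its depth $0$. The distance to the nearest neighbor behaves similarly. For kernel densities, Phillips and Tai [18] obtained subsets of nearly optimal size, about $\min\{\sqrt d/\epsilon,1/\epsilon^2\}$, but with additive error. The relative-error data structures for smooth kernels [1,5] use space at least linear in $n$.

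In this work we show that L1-depth can be summarized with relative error in every dimension. We look for a weighted subset $\nu$ of the data $\mu$ such that

$$|D_\nu(p)-D_\mu(p)|\le\epsilon\,(D_\mu(p)+\tau)\qquad\text{for all }p\in\mathbb R^d. \tag{1}$$

This form of error is standard in learning theory [12], where uniform sampling pays a factor $1/\tau$ for it. We show that the true price is $L=\log_2(1/\tau)$.

- A near-linear time algorithm, *CoreDepth*, achieves (1) with $O(\epsilon^{-2}L\log(L/\epsilon))$ points, with constant probability (Theorem 9). It has a one-pass version, and it extends to the other unweighted angle-based scores of [16] (Corollary 10).
- Subsets of size $L\sqrt d/\epsilon$, times a polylogarithm of $Ld/\epsilon$, always exist (Theorem 12).
- For small $\epsilon$ and $\tau$, some data sets need $\Omega(L\min\{\sqrt d/\epsilon,1/\epsilon^2\})$ points (Theorem 13). In particular, the term $\tau$ cannot be dropped if the size is to be independent of $n$.

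To our knowledge, these are the first relative-error coresets for L1-depth in any dimension $d\ge2$.

We use sensitivity scores [11], repeated halving of unimportant points as in Talagrand [20], and the discrepancy method of [18]. Gaussian sketches have been used before to remove the dimension from coreset bounds, for example in [13]. Two ingredients are specific to our problem. The first is a planar algorithm showing that the total sensitivity of angles is $O(L)$. The second is an unbiased three-dimensional estimator of the angular cost with bounded *relative* variance.

## 2 Notation and Background

A *weighted set* $\mu$ is a finite list of points $a\in\mathbb R^d$ with weights $w_a>0$. Repetitions are allowed, and a data set has unit weights. We write $\mu(F)=\sum_a w_aF(a)$ and $|\mu|=\mu(1)$. Put $u_p(a)=(a-p)/\|a-p\|$, with $u_p(p)=0$, and $\Theta_{apb}=\arccos\langle u_p(a),u_p(b)\rangle$.

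**Definition 1.** *Let $a,b$ be independent with law $\mu/|\mu|$. Then*

$$D_\mu(p)=1-\|\mathbf E\,u_p(a)\|,\qquad MOAj_\mu(p)=\mathbf E\,\Theta_{apb}^j\ \ (j=1,2),\qquad VOA_\mu(p)=\mathbf{Var}\,\Theta_{apb}.$$

For a point $p$ of a data set of $n$ distinct points, the score $L1D$ of [16] leaves out $p$, and $D(p)=1/n+(1-1/n)L1D(p)$. The two scores thus give the same ranking. Every data point has $D(p)\ge1/n$. The moments in [16] omit degenerate pairs, which changes them by $O(1/n)$.

Throughout, $\epsilon,\tau,\delta\in(0,1/2]$ and $L=\log_2(1/\tau)$. We write $A\lesssim B$ for $A\le CB$ with an absolute constant $C$. For upper bounds we may assume $d\ge2$. Running times count operations on real numbers and draws of uniform or Gaussian variables. We use three known facts.

- **Sign patterns** [14, Thm. 6.2.1]. $N$ polynomials of degree at most $4$ in $k$ variables take at most $(CN)^k$ sign vectors.
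- **Vector balancing** [2,15]. If an $N$-row matrix has entries $\langle\Psi_r,\Phi_a\rangle$ with $\|\Psi_r\|\le A$ and $\|\Phi_a\|\le1$, then some signs $\sigma_a$ give $\max_r|\sum_a\sigma_a\langle\Psi_r,\Phi_a\rangle|\lesssim A\sqrt{\log 2N}$.
- **Range trees** [4, Ch. 5]. Given a constant number $k$ of real functions on $m\ge2$ points, there is a family of subsets with two properties. Each point lies in $O(\log^k m)$ members. Each set defined by one interval condition per function is a disjoint union of $O(\log^k m)$ members.

## 3 L1-Depth and Its Relationship with the Cost of Rays

This section reduces the scores to sums of nonnegative terms, and then relates these terms to three-dimensional projections.

### 3.1 Coresets for Rays

A *ray* is a pair $r=(p,v)$ with $v\neq0$. We take $\|v\|=1$ except after projection. Let $\theta_r(a)\in[0,\pi]$ be the angle between $a-p$ and $v$, with $\theta_r(p)=\pi/2$. We use three costs,

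$$f^0_r=1-\cos\theta_r,\qquad f^1_r=\theta_r,\qquad f^2_r=\theta_r^2 .$$

Note that $f^0_r$ and $f^2_r$ agree up to constant factors, and that

$$f^0_{p,v}+f^0_{p,-v}=2,\qquad D_\mu(p)=\min_{\|v\|=1}\mu(f^0_{p,v})/|\mu|. \tag{2}$$

**Definition 2.** *A reweighted subset $\nu$ of $\mu$ is an $(\epsilon,\tau)$-coreset for a cost $f$ if, for every ray $r$,*

$$e^{-\epsilon}\le \frac{\nu(f_r+\tau)}{\mu(f_r+\tau)}\le e^{\epsilon}.$$

*It is a* depth coreset *if this holds for $f^0$, and an* angle coreset *if it holds for all three costs.*

A union of coresets is a coreset of the union. Taking a coreset of a coreset adds the parameters $\epsilon$.

**Lemma 3.** *A depth coreset preserves $D(p)+\tau$ within a factor $e^{\pm2\epsilon}$ for all $p$. An angle coreset also preserves $MOA1(p)+\tau$ and $MOA2(p)+\tau$ within $e^{\pm4\epsilon}$.*

*Proof.* The first identity in (2) shows that $|\nu|/|\mu|$ lies between $e^{-\epsilon}$ and $e^\epsilon$. The second then gives the claim for $D$.

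For fixed $b$, the function $a\mapsto\Theta_{apb}$ is $\theta_{p,u_p(b)}$ if $b\ne p$, and is constant otherwise. Hence in $\sum_{a,b}w_aw_b(\Theta^j_{apb}+\tau)$ we can replace $\mu$ by $\nu$ in one variable at a time, losing $e^{\pm\epsilon}$ each time. Normalizing loses another $e^{\pm2\epsilon}$. ∎

So (1) follows from a depth coreset with parameter $\epsilon/4$. To pass from moments to the variance we need the following bound.

**Lemma 4.** *If $p$ carries at most half of the weight of $\mu$, then $MOA2_\mu(p)\lesssim d\cdot VOA_\mu(p)$.*

*Proof.* Let $\bar\theta=MOA1(p)$ and $V=VOA(p)$. It suffices to show $\bar\theta^2\lesssim dV$, and we may assume $\bar\theta>0$.

Some $b\ne p$ has $\mathbf E_a\Theta_{apb}\le2\bar\theta$. By Markov's inequality, the set $A=\{a\ne p:\Theta_{apb}\le8\bar\theta\}$ has probability at least $1/4$. Draw $N=2(d+1)$ independent points $a_i$ conditioned on $A$, and put $H_{ij}=\cos\bar\theta-\cos\Theta_{a_ipa_j}$.

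This matrix has rank at most $d+1$. Its diagonal entries equal $-\gamma$, where $\gamma=1-\cos\bar\theta\gtrsim\bar\theta^2$. For $i\neq j$ we have $|H_{ij}|\le16\bar\theta\,|\Theta_{a_ipa_j}-\bar\theta|$, so $\mathbf EH_{ij}^2\lesssim\bar\theta^2V$. The standard inequality $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\|H\|_F^2$ gives

$$N^2\gamma^2\le(d+1)\,(N\gamma^2+CN^2\bar\theta^2V).$$

Hence $\gamma^2\lesssim d\,\bar\theta^2V$, as required. ∎

### 3.2 Three-Dimensional Projections

Let $G,G'$ be independent $3\times d$ standard Gaussian matrices. For a ray $r=(p,v)$ put $\theta^G(a)=\theta_{Gp,Gv}(Ga)$ and $\omega=\|Gv\|/\mathbf E\|Gv\|$. Define

$$\hat f^0_r=\omega\,(1-\cos\theta^G),\qquad \hat f^1_r=\theta^G,\qquad \hat f^2_r=\theta^G\theta^{G'} .$$

**Lemma 5.** *For each cost, ray and point, $\mathbf E\hat f_r(a)=f_r(a)$ and $\mathbf E\hat f_r(a)^2\lesssim f_r(a)^2$. For at most $m$ weighted points, $m\ge2$,*

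$$\mathbf E\max_a\,(w_a\hat f^0_r(a))^2\lesssim\log^2m\cdot\max_a\,(w_af^0_r(a))^2 .$$

*Proof.* For $a=p$ we have $\theta^G=\theta_r=\pi/2$, and the means are correct. Otherwise put $u=u_p(a)$ and $\theta=\theta_r(a)$.

A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$ [8]. If $h$ is uniform on the unit sphere of $\mathbb R^3$, then $G^Th$ is standard Gaussian. Hence $\mathbf E\theta^G=\theta$, which settles the means of $\hat f^1$ and $\hat f^2$.

Next, $G(v-u\cos\theta)$ is centered and independent of $Gu$. Therefore

$$\mathbf E\big[\|Gv\|\cos\theta^G\big]=\mathbf E\big\langle Gv,Gu/\|Gu\|\big\rangle=\cos\theta\;\mathbf E\|Gu\|,$$

which settles the mean of $\hat f^0$.

Write $u=v\cos\theta+v'_a\sin\theta$ with a unit vector $v'_a\perp v$, and let $\xi_a=\|Gv'_a\|$. The angle between $x$ and $y$ is at most $\pi\|x-y\|/\|y\|$. Thus for $\theta\le\pi/4$ we get $\theta^G\le\pi\tan\theta\cdot\xi_a/\|Gv\|$. For larger $\theta$ we have $\theta^G\le4\theta$. In all cases, choosing $v'_a$ arbitrarily if $a=p$,

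$$\theta^G\le4\theta\max\{1,\xi_a/\|Gv\|\}.$$

In particular $\hat f^0_r(a)\lesssim f^0_r(a)\,(\|Gv\|+\xi_a^2/\|Gv\|)$. The family $(\xi_a)$ is independent of $Gv$. The remaining claims follow because $\mathbf E\|Gv\|^{-2}<\infty$ in $\mathbb R^3$ and $\mathbf E\max_a\xi_a^4\lesssim\log^2m$. ∎

For $m\ge2$, *rounding* an angle will mean rounding it down to the set $\Gamma$ consisting of $0$ and the numbers $\pi(1+1/m)^{-j}\ge\tau/m$, $j=0,1,\dots$

**Lemma 6.** *Rounding decreases each of $1-\cos\theta$, $\theta$ and $\theta\theta'$ by at most $C(\text{its value}+\tau)/m$. For at most $m$ points in $\mathbb R^k$, the vector of their rounded angles takes $(mL)^{O(k)}$ values over all rays.*

*Proof.* Rounding decreases $\theta$ by at most $(\theta+2\tau)/m$, which gives the first claim. The rounded vector is determined by the signs of the polynomials

$$\|a-p\|^2,\qquad\langle a-p,v\rangle,\qquad\langle a-p,v\rangle^2-\cos^2\!\gamma\,\|a-p\|^2\|v\|^2\quad(\gamma\in\Gamma)$$

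in $(p,v)$. Since $|\Gamma|\lesssim m\log(m/\tau)$, the bound on sign patterns gives the second claim. ∎

## 4 A Sampling Algorithm for Coresets

### 4.1 Importance Scores

We first bound the share of the cost of a ray that a single point can contribute. Algorithm 1 projects the data to the plane. It treats a point as important if it is extreme in the first coordinate, or far from a chord between two other points.

> **Algorithm 1.** Score($\mu$), for $m$ points with $|\mu|=1$
>
> 1. Draw standard Gaussian $g,g'\in\mathbb R^d$ and a uniform $U\in[0,1]$. Map each $a$ to $(x_a,y_a)=(\langle g,a\rangle,\langle g',a\rangle)$.
> 2. In increasing order of $x_a$, give the points consecutive intervals $\Delta_a\subseteq[0,1]$ of lengths $w_a$. Let $t_a$ be the midpoint of $\Delta_a$ and $\rho_a=\min\{t_a,1-t_a\}$.
> 3. Let $a^-$ and $a^+$ own the intervals containing $t_a-U\rho_a/2$ and $t_a+U\rho_a/2$. Let $e_a$ be the vertical distance from $(x_a,y_a)$ to the segment joining the images of $a^-$ and $a^+$.
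> 4. For $q\in\{1,2\}$, each $a$ and $0\le j\le\lceil L\rceil$, place a token of type $q$ and mass $w_a2^{-jq}$ at position $x_a-2^je_a$. Let $T_q(x)$ be the mass of the tokens of type $q$ at positions at most $x$.
> 5. Output $\displaystyle s(a)=\frac1{\rho_a+\tau}+\sum_{q,j}\frac{2^{-jq}}{T_q(x_a-2^je_a)+\tau}$.

Almost surely only equal points share a first coordinate, so step 3 is well defined. With sorting and prefix sums, one run takes $O(md+mL\log(mL))$ time.

**Lemma 7.** *Let $\bar s$ be the average of $C\log(m/\delta)$ independent runs. Then $\mu(\bar s)\lesssim L$ always. With probability at least $1-\delta$, all costs, rays and points of $\mu$ satisfy*

$$f_r(a)+\tau\lesssim\bar s(a)\,\mu(f_r+\tau).$$

*Proof. The total score.* Put $\rho(t)=\min\{t,1-t\}$. Since $w_a/2\le\rho_a$, we have $\rho\le2\rho_a$ on $\Delta_a$. Hence

$$\sum_a \frac{w_a}{\rho_a+\tau}\le\int_0^1\frac{2\,dt}{\rho(t)+\tau}\lesssim L.$$

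The tokens of one type have total mass at most $2$. Summing over them from left to right, their contribution to $\mu(s)$ is at most $\int_0^2dx/(x+\tau)\lesssim L$.

*Reduction to one ray.* Fix a point $a$, an exponent $q\in\{1,2\}$ and a ray $r=(p,v)$. Write $\theta=\theta_r$ and $F=\mu(\theta^q)$. We show that one run satisfies

$$\theta(a)^q+\tau\lesssim s(a)(F+\tau) \tag{3}$$

with probability bounded below by an absolute constant. This suffices. For each $(a,q)$, choose a ray that maximizes $(\theta(a)^q+\tau)/(F+\tau)$ up to a factor $2$. A Chernoff bound and a union bound over $(a,q)$ then give the lemma.

*Angles become slopes.* Let $z=\langle g',v\rangle/\langle g,v\rangle$. For a point $b$ put

$$X_b=\langle g,b-p\rangle,\qquad Y_b=\langle g',b-p\rangle-zX_b.$$

Let $\psi(b)=\min\{1,|Y_b|/X_b\}$ if $X_b>0$, and $\psi(b)=1$ otherwise. Write $b-p=\|b-p\|(v\cos\theta(b)+v'_b\sin\theta(b))$ with a unit vector $v_b'\perp v$. Set $N_b=\langle g,v'_b\rangle$ and $N'_b=\langle g',v'_b\rangle$. For $b\neq p$,

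$$\frac{X_b}{\|b-p\|}=\langle g,v\rangle\cos\theta(b)+N_b\sin\theta(b),\qquad \frac{Y_b}{\|b-p\|}=(N'_b-zN_b)\sin\theta(b).$$

The event $\mathcal E=\{1\le\langle g,v\rangle\le2,\ |\langle g',v\rangle|\le1\}$ is independent of all $N_b,N'_b$. On $\mathcal E$ we have $|z|\le1$ and

$$\psi(b)\le4\theta(b)\,(1+|N_b|+|N'_b|).$$

Indeed, either $\theta(b)(1+|N_b|)\ge1/4$ and the bound is trivial, or $X_b\ge\|b-p\|/2$. Hence $\mathbf E[\mu(\psi^q)\mid\mathcal E]\lesssim F$.

Conversely, let $\mathcal E_a=\mathcal E\cap\{|N_a|\le1,\ N'_a\ge2\}$. Its probability is an absolute constant. On $\mathcal E_a$ we have $|Y_a|\ge\|a-p\|\sin\theta(a)$. If $\theta(a)<\pi/2$, then $X_a\le3\|a-p\|$. Otherwise $X_a\le|Y_a|$, and so $\psi(a)=1$. In both cases $\psi(a)\ge\theta(a)/5$.

*Slopes become residuals.* Let $h(b)=\min\{1,e_b/X_b\}$ if $X_b>0$, and $h(b)=1$ otherwise. Let $\lambda(b)=\max\{\psi(b^-),\psi(b^+)\}$. We claim that

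$$|\psi(b)-h(b)|\le\lambda(b). \tag{4}$$

This is trivial if $\lambda(b)=1$. Otherwise $b^-$ and $b^+$ lie in the convex wedge $\{X>0,\ |Y|\le\lambda(b)X\}$. So does the point of their segment with the same first coordinate as $b$. Its $Y$-value differs from $Y_b$ by $\pm e_b$, which proves (4).

Fix $g,g'$ and let $P(t)$ be the value of $\psi^q$ at the point whose interval contains $t$. Then

$$\mathbf E_U\lambda(b)^q\le\frac2{\rho_b}\int_{|t-t_b|\le\rho_b/2}P(t)\,dt\le\frac{2\mu(\psi^q)}{\rho_b}.$$

If $|t-t_b|\le\rho_b/2$, then $2\rho(t)/3\le\rho_b\le2\rho(t)$. So $\Delta_b$ lies in the set $\{\rho\le4\rho(t)\}$, which has length at most $8\rho(t)$. For fixed $t$, the sum of $2w_b/\rho_b$ over these $b$ is therefore at most $24$. This gives $\mathbf E_U\mu(\lambda^q)\le24\mu(\psi^q)$.

Now apply Markov's inequality, with large constants, to $\mu(\psi^q)$, $\mu(\lambda^q)$ and $\rho_a\lambda(a)^q$. Together with (4), it shows that with probability at least $\mathbf{Pr}[\mathcal E_a]/2$,

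$$\theta(a)\le5(h(a)+\lambda(a)),\qquad\lambda(a)^q\lesssim F/\rho_a,\qquad\mu(h^q)\lesssim F. \tag{5}$$

*Residuals become scores.* Assume (5). Since also $\lambda(a)\le1$, we have

$$\lambda(a)^q\lesssim\frac{F+\tau}{\rho_a+\tau}\le s(a)(F+\tau).$$

Let $x_p=\langle g,p\rangle$. The $j$-th token of $b$ lies at a position at most $x_p$ exactly when $h(b)\ge2^{-j}$. Hence $T_q(x_p)\le2\mu(h^q)\lesssim F$.

If $h(a)\ge2^{-\lceil L\rceil}$, take the least $j\ge0$ with $2^{-j}\le h(a)$. Then

$$h(a)^q\le4\cdot2^{-jq}\le4s(a)\,(T_q(x_p)+\tau)\lesssim s(a)(F+\tau).$$

Otherwise $h(a)^q\le\tau$. Since $s(a)\ge1$, inequality (3) follows in both cases. ∎

### 4.2 Halving

> **Algorithm 2.** CoreDepth($\mu,\epsilon,\tau,\delta$)
>
> Set $M=\lceil C\epsilon^{-2}L\log(L/(\epsilon\delta))\rceil$. While $\mu$ has $m>M$ points, repeat:
>
> 1. Compute $\bar s$ for $\mu/|\mu|$ as in Lemma 7, with failure probability $\delta/m$.
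> 2. Let $I$ be the $\lceil m/2\rceil$ points with the smallest values of $w_a\bar s(a)$.
> 3. Draw independent uniform signs $\sigma_a$, $a\in I$. If most are positive, negate all of them.
> 4. For $a\in I$, delete $a$ if $\sigma_a=-1$, and double $w_a$ otherwise.

**Theoretical Analysis:** Consider one round, and scale the weights so that $|\mu|=1$. The round leaves at most $3m/4$ points. When Lemma 7 succeeds, the choice of $I$ gives

$$w_a(f_r(a)+\tau)\le\kappa\,\mu(f_r+\tau)\quad\text{for all }a\in I\text{ and all }r,\qquad\kappa=CL/m. \tag{6}$$

Suppose that, for $f^0$ and possibly other costs, the signs satisfy

$$\Big|\sum_{a\in I}\sigma_aw_af_r(a)\Big|\le\eta\,\mu(f_r+\tau)\quad\text{for all }r, \tag{7}$$

with $\eta\le1/6$. By (2), this implies $|\sum_I\sigma_aw_a|\le2\eta$. So the round changes $\mu(f_r+\tau)$ by a relative amount at most $3\eta$, and produces a $(6\eta,\tau)$-coreset for these costs. Negating all signs does not affect (7).

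A union bound over rays would introduce the dimension into $\eta$. The next lemma avoids this.

**Lemma 8.** *Let $I$ consist of at most $m$ weighted points in any dimension, $m\ge2$. With probability at least $1-\delta$ over uniform signs, all three costs and all rays satisfy*

$$\Big|\sum_{a\in I}\sigma_aw_af_r(a)\Big|\lesssim\sqrt{\log(mL/\delta)}\;\Big(\sum_{a\in I}w_a^2(f_r(a)+\tau)^2\Big)^{1/2}.$$

*Proof.* Let $\tilde f_r$ be $\hat f_r$ computed with rounded angles, so that $0\le\tilde f_r\le\hat f_r$. Fix $G,G'$. By Lemma 6 in $\mathbb R^3$, the vectors $(w_a\tilde f_r(a))_{a\in I}$, over all costs and rays, are multiples of members of a set $\mathcal X(G,G')$ of size at most $K=(mL)^{O(1)}$. Put

$$Z=\max_{0\ne x\in\mathcal X(G,G')}|\langle\sigma,x\rangle|/\|x\|.$$

This is measurable, since the occurrence of a given rounded vector is a semialgebraic condition on $G,G'$.

For a unit vector $x$ we have $\mathbf E_\sigma e^{\langle\sigma,x\rangle^2/4}\le\sqrt2$. By Jensen's inequality and Fubini's theorem,

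$$\mathbf E_\sigma\exp\big(\mathbf E_{G,G'}Z^2/4\big)\le\sqrt2K.$$

Hence with probability at least $1-\delta$ the signs satisfy $\mathbf E_{G,G'}Z^2\le4\ln(\sqrt2K/\delta)$. This event does not refer to a ray.

For such signs and any ray, the Cauchy–Schwarz inequality and Lemma 5 give

$$\Big|\sum_a\sigma_aw_a\mathbf E\tilde f_r(a)\Big|\le(\mathbf EZ^2)^{1/2}\Big(\sum_aw_a^2\,\mathbf E\hat f_r(a)^2\Big)^{1/2}\lesssim\sqrt{\log(K/\delta)}\Big(\sum_aw_a^2f_r(a)^2\Big)^{1/2}.$$

Finally, Lemmas 5 and 6 give $0\le f_r(a)-\mathbf E\tilde f_r(a)\lesssim(f_r(a)+\tau)/m$. By Cauchy–Schwarz, the total rounding error is within the claimed bound. ∎

**Theorem 9.** *For every weighted set of $n$ points in $\mathbb R^d$, CoreDepth runs in time $O\big(n(d+L\log(nL))\log(n/\delta)\big)$ and returns*

$$O\big(\epsilon^{-2}L\log(L/(\epsilon\delta))\big)$$

*points. With probability at least $1-\delta$, they form an $(\epsilon,\tau)$ angle coreset.*

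*Proof.* By (6),

$$\sum_{a\in I} w_a^2(f_r(a)+\tau)^2\le\kappa\,\mu(f_r+\tau)^2.$$

Lemma 8, with failure probability $\delta/m$, therefore gives (7) with $\eta=\eta_m:=C'\sqrt{L\log(mL/\delta)/m}$.

The sizes $m$ exceed $M$ and shrink by a factor at least $4/3$ per round. So the sum of the $\eta_m$ is $O(\eta_M)$, which is at most $\epsilon/6$ if the constant in $M$ is large. The failure probabilities sum to at most $8\delta/M\le\delta$. The running times of the rounds also form a geometric sum. ∎

**Corollary 10.** *Each of the following holds with probability at least $1-\delta$, for $n\ge2$.*

1. *The depths $D(p)$ of all points of a data set of size $n$ can be computed within a factor $1\pm\epsilon$ in time $nd\,\epsilon^{-2}\log^{O(1)}(n/(\epsilon\delta))$.*
2. *For a fixed stream of at most $n$ points, with $n$ known, an $(\epsilon,\tau)$ angle coreset of every prefix can be maintained by storing $O(\epsilon^{-2}L\log^3n\,\log(nL/(\epsilon\delta)))$ points.*
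3. *For a data set of distinct points, CoreDepth can return $O(d^2\epsilon^{-2}L\log(dL/(\epsilon\delta)))$ points that preserve $VOA(p)$ up to $\epsilon(VOA(p)+\tau)$ for all $p\in\mathbb R^d$.*

*Proof.* For item 1, take $\tau=1/n$, use $D(p)\ge1/n$, and evaluate each depth on the coreset.

For item 2, use merge-and-reduce [3] with parameters $\epsilon/\lceil\log_2n\rceil$ and $\delta/n$. Buffer the stream into blocks of the resulting size $M$. Whenever two sets have the same level, replace them by a coreset of their union at the next level. There are $O(\log n)$ stored sets and at most $n$ reductions. Each point passes through at most $\log_2n$ of them.

For item 3, Lemma 3 shows that an $(\epsilon',\tau)$ angle coreset changes $MOA2$ and $MOA1^2$ by $O(\epsilon')(MOA2+\tau)$. Apply Lemma 4 and take $\epsilon'$ to be a small multiple of $\epsilon/d$. ∎

**Discussion:** Since (1) holds for all queries at once, queries may be chosen adaptively after the coreset is built. The maximum-depth classifier suggested in [16] needs one coreset per class, and then no access to the training data.

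## 5 The Optimal Size in Every Dimension

Random signs are wasteful when $d\ll1/\epsilon^2$. This section replaces them by balanced signs and proves a lower bound for both regimes. From now on $f=f^0$.

### 5.1 Smaller Coresets in Moderate Dimension

We need a factorization of the cost whose norm scales with the largest weighted cost of the ray, however small that is. We build it in $\mathbb R^3$ and lift it by Lemma 5.

**Lemma 11.** *For at most $m$ weighted points in $\mathbb R^3$, $m\ge2$, there are vectors $\Phi_a$ of norm at most $1$ with the following property. For every ray $r$ there is a vector $\Psi_r$ such that, for all $a$,*

$$|\langle\Psi_r,\Phi_a\rangle-w_af_r(a)|\le\frac{w_af_r(a)}m,\qquad\|\Psi_r\|\le\Lambda\max_bw_bf_r(b),$$

*where $\Lambda=O(\log^{C}m)$.*

*Proof. Blocks.* Fix a $1/30$-net $E$ of the unit sphere. Two nonzero vectors with the same signs against all $e\in E$ make an angle at most $1/10$. Otherwise a net point near the normalized difference of their directions would separate them.

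Build a range tree for the functions $\langle a,e\rangle$, $e\in E$. For each member $B$ and each $e\in E$, put

$$\alpha_a=\langle a,e\rangle-\min_{b\in B}\langle b,e\rangle,$$

and build a second range tree on $B$ for the function $\alpha_a$. Each member of a second tree gives a *block* with features $z_a=(a,1)\in\mathbb R^4$. If all its $\alpha_a$ are positive, it gives another block with features $z_a=(a,1)/\alpha_a$. Every point lies in polylogarithmically many blocks.

Given a ray $(p,v)$, partition the points by the signs of $a-p$ against $E$, and split each class into members $B$ of the first tree. On the class where $a=p$, the cost is the constant $1$.

For any other $B$, choose $e\in E$ within angle $1/5$ of all $a-p$, $a\in B$. Then $\langle a-p,e\rangle=\alpha_a+\beta$, where $\beta>0$ does not depend on $a$. Split $\{\alpha_a\le\beta\}$ into blocks of the first kind and $\{\alpha_a>\beta\}$ into blocks of the second kind. On each of these blocks,

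$$W_a=\frac{a-p}{3\max\{\alpha_a,\beta\}}$$

is a linear function of $z_a$, and $Q=\|W_a\|^2$ lies in $[1/9,1/2]$. In total, the ray partitions the points into polylogarithmically many blocks.

*Polynomials.* On each block used, we approximate $f_r$ with relative error $1/m$ by a polynomial in $z_a$ of degree $O(\log^2m)$. Let $X=\langle W_a,v\rangle$. The angles on the block differ by at most $1/10$, so one of two cases holds.

If all angles are at least $1/2$, then $f_r=1-XQ^{-1/2}\ge1/10$. Truncate the series of $Q^{-1/2}$ in powers of $1-Q$ after $O(\log m)$ terms.

Otherwise all angles are at most $0.6$. Then $S=\sin^2\theta_r\le1/3$, and

$$f_r=1-\sqrt{1-S}=\sum_{j\ge1}c_jS^j,\qquad S=(Q-X^2)\sum_{i\ge0}(1-Q)^i,$$

with $0<c_j\le c_1=1/2$. Both series have nonnegative terms, and their tails are geometrically small *relative* to their sums. Truncating each after $O(\log m)$ terms gives the approximation.

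*Factorization.* For a block, the vectors $(w_aP(z_a))_a$, with $P$ a polynomial of this degree, form a space of dimension $k=O(\log^8m)$. Choose an Auerbach basis $x^1,\dots,x^k$ for the maximum norm. This means that $\|x^i\|_\infty=1$, and that every $x$ in the space has coefficients at most $\|x\|_\infty$ in absolute value.

Let $\Phi_a$ list the numbers $x^i_a$ over all blocks, with zeros for blocks not containing $a$. Let $\Psi_r$ list the coefficients of the approximations on the blocks used by $r$, with zeros elsewhere. Both vectors have polylogarithmically many nonzero entries. These are bounded by $1$ and by $2\max_bw_bf_r(b)$, respectively. Rescaling completes the proof. ∎

**Theorem 12.** *Every weighted set in $\mathbb R^d$ has an $(\epsilon,\tau)$ depth coreset of size*

$$O\Big(\frac{L\sqrt d}{\epsilon}\,\log^{C}\frac{Ld}{\epsilon}\Big).$$

*Proof.* We follow Algorithm 2 with better signs. Consider a round with $m$ points and $|\mu|=1$. By Lemma 7, a set $I$ satisfying (6) exists. Write $F_r=\mu(f_r+\tau)$.

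Choose one ray for each vector of rounded angles of the $m$ points. By Lemma 6, this gives a set $\mathcal R$ of $(mL)^{O(d)}$ rays. For $m$ above an absolute constant, a ray $r$ and its representative $r'$ satisfy

$$\mu(|f_r-f_{r'}|)\lesssim F_r/m,\qquad F_{r'}\lesssim F_r.$$

It therefore suffices to prove (7) on $\mathcal R$, at the price of a constant factor and an additive $O(1/m)$ in $\eta$.

Consider the finitely many random variables $\hat f_r(a)$ and $\max_{a\in I}(w_a\hat f_r(a))^2$, for $r\in\mathcal R$ and $a\in I$. The mean of an integrable random vector lies in the convex hull of its values, even after discarding a null set. So we may replace the law of $G$ by a finitely supported law under which these variables have the same means.

For each $G$ in the support, apply Lemma 11 to the points $Ga$, $a\in I$. This gives vectors $\Phi_a(G)$, and vectors $\Psi_r(G)$ for the projected rays. Form the direct sums

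$$\Phi_a=\bigoplus_G\sqrt{\mathbf{Pr}[G]}\;\Phi_a(G),\qquad\Psi_r=\bigoplus_G\sqrt{\mathbf{Pr}[G]}\;\omega\,\Psi_r(G),$$

where $\omega$ is the factor in $\hat f_r$. Then $\|\Phi_a\|\le1$. By Lemma 5 and (6),

$$|\langle\Psi_r,\Phi_a\rangle-w_af_r(a)|\le w_af_r(a)/m,\qquad\|\Psi_r\|\lesssim\Lambda\log m\cdot\kappa F_r.$$

Vector balancing for the rows $\Psi_r/F_r$ now yields (7) with

$$\eta\lesssim\kappa\Lambda\log m\sqrt{d\log(mL)}+\frac1m\lesssim\frac{L\sqrt d}{m}\log^{O(1)}(mL).$$

As in Theorem 9, the sum of these errors over all rounds with $m>M$ is at most a constant times the bound at $m=M$. The stated size makes this sum at most $\epsilon/6$. ∎

### 5.2 A Lower Bound

The lower bound assumes only (1), which is weaker than being a coreset for rays. It uses separated simplices, as in [18], with geometrically growing masses, as in lower bounds for relative-error quantiles [6].

**Theorem 13.** *There is an absolute constant $\epsilon_0>0$ such that, for all $d\ge1$, $\epsilon\le\epsilon_0$ and $\tau\le10^{-3}$, some data set $\mu$ in $\mathbb R^d$, with repeated points, has the following property. Every reweighted subset satisfying (1) contains*

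$$\Omega\big(L\min\{\sqrt d/\epsilon,\ 1/\epsilon^2\}\big)$$

*distinct points.*

*Proof.* Let $K$ be a large constant; the implied constants below do not depend on it until the final count. Put

$$\epsilon_0=\frac1{2K},\qquad k=\max\big\{1,\min\{d-1,\lfloor(\epsilon_0/\epsilon)^2\rfloor\}\big\}.$$

Choose rationals $\beta\in[K\epsilon\sqrt k,\,2K\epsilon\sqrt k]$ and $t_1\in[\tau,2\tau]$. Note that $\beta\le1$. Let $t_{j+1}=(1+\beta)t_j$, and let $J$ be the largest index with $t_{J+1}\le1/4$. Then $J-1\gtrsim L/\beta$.

*The data.* Let $e_0,e_1,\dots$ be the coordinate vectors and let $\zeta>0$ be small.

- Cluster $0$ is the origin, with mass $t_1$.
- For $1\le j\le J$, cluster $j$ consists of the $k$ points $je_0+\zeta e_i$, $1\le i\le k$, each of mass $\beta t_j/k$. If $d=1$, omit the term $\zeta e_1$.
- Cluster $J+1$ is the point $(J+1)e_0$, with the remaining mass.

The mass before cluster $j$ is $t_j$. All masses are rational, so they can be realized by multiplicities.

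We use finitely many queries and compute their unit vectors in the limit $\zeta\to0$. Fix $\zeta$ so small that this changes each depth by at most $\epsilon\tau$, for any weights. Let $\nu$ satisfy (1), scaled so that $|\nu|=1$, and let $A_j$ be its weight before cluster $j$.

*Every cluster keeps its weight.* At the query $(j-\frac12)e_0$, the true depth is $2t_j$ and $D_\nu=2\min\{A_j,1-A_j\}$. Hence

$$\min\{A_j,1-A_j\}=t_j(1+O(\epsilon))\qquad(1\le j\le J+1).$$

Since $\beta\ge K\epsilon$, these minima strictly increase with $j$. Since $A_j$ is nondecreasing, this forces $A_j<1/2$ for $j\le J$. So for $1\le j<J$, cluster $j$ has $\nu$-weight

$$W=A_{j+1}-A_j\ge\beta t_j/2.$$

*Every cluster keeps half of its points.* Fix $1\le j<J$. We claim that $\nu$ contains more than $h=\lfloor k/2\rfloor$ points of cluster $j$. For $k=1$ this follows from $W>0$.

Otherwise suppose that the claim fails. Choose disjoint sets $H,H'\subseteq\{1,\dots,k\}$ of size $h$ such that $H$ contains all retained indices. Put $z=h^{-1/2}\sum_{i\in H}e_i$, and define $z'$ from $H'$ in the same way.

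At the queries $p_\pm(z)=je_0+\zeta(z\mp e_0)$, the mean unit vector under $\nu$ is $(B\pm X(z))e_0+Y(z)$. Here $Y(z)\perp e_0$ does not depend on the sign, and

$$B=1-A_j-A_{j+1}\ge\frac13,\qquad X(z)=\sum_i\frac{w_i}{\sqrt{3-2z_i}},$$

where $w_i$ is the $\nu$-weight of the $i$-th point of the cluster. Therefore

$$4BX(z)=\big(1-D_\nu(p_+(z))\big)^2-\big(1-D_\nu(p_-(z))\big)^2,$$

and likewise for $z'$. The true depths at these four queries are at most $2t_{j+1}\le4t_j$. By symmetry they are the same for $z$ and $z'$. Thus (1) gives $|X(z)-X(z')|\lesssim\epsilon t_j$. On the other hand,

$$X(z)-X(z')=W\Big((3-2/\sqrt h)^{-1/2}-3^{-1/2}\Big)\ge\frac W{6\sqrt k}\ge\frac{K\epsilon t_j}{12}.$$

For large $K$ this is a contradiction.

Hence $\nu$ has at least $(J-1)k/2=\Omega(L\sqrt k/\epsilon)$ distinct points. Finally, $\sqrt k=\Omega(\min\{\sqrt d,1/\epsilon\})$. ∎

**Discussion:** Use Theorem 12 for $d\le1/\epsilon^2$ and Theorem 9 for larger $d$. In the range of Theorem 13, the worst-case size required by (1) is then $L\min\{\sqrt d/\epsilon,1/\epsilon^2\}$, up to a factor polylogarithmic in $L/\epsilon$. For $d\ge1/\epsilon^2$, CoreDepth with constant $\delta$ is optimal up to a single factor $O(\log(L/\epsilon))$.

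## 6 Conclusions

The L1-depth function of any data set is determined, up to relative error $\epsilon$ above depth $\tau$, by a number of weighted data points that depends only on $\epsilon$ and $\log(1/\tau)$. We determined this number in every dimension up to polylogarithmic factors, and gave a near-linear time algorithm that nearly attains it in high dimensions. This is a precise advantage of L1-depth over halfspace depth and the nearest-neighbor distance, for which no small subset gives relative error.

Our results are theoretical, and we have not optimized constants or run experiments. We leave open a fast construction matching Theorem 12, the optimal dependence on $d$ for VOA, and the distance-weighted score of [10].

## References

1. Backurs, A., Charikar, M., Indyk, P., Siminelakis, P.: Efficient density evaluation for smooth kernels. In: Proceedings of FOCS 2018
2. Banaszczyk, W.: Balancing vectors and Gaussian measures of n-dimensional convex bodies. Random Struct. Algorithms **12**(4), 351–360 (1998)
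3. Bentley, J.L., Saxe, J.B.: Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms **1**(4), 301–358 (1980)
4. de Berg, M., Cheong, O., van Kreveld, M., Overmars, M.: Computational Geometry: Algorithms and Applications, 3rd edn. Springer (2008)
5. Charikar, M., Kapralov, M., Waingarten, E.: A quasi-Monte Carlo data structure for smooth kernel evaluations. In: Proceedings of SODA 2024. arXiv:2401.02562
6. Cormode, G., Karnin, Z., Liberty, E., Thaler, J., Veselý, P.: Relative error streaming quantiles. In: Proceedings of PODS 2021. arXiv:2004.01668
7. Gnettner, F., Yeon, H., Kokoszka, P.: Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092 (2026)
8. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM **42**(6), 1115–1145 (1995)
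9. Gribelyuk, E., Sawettamalya, P., Wu, H., Yu, H.: Near-optimal relative error streaming quantile estimation via elastic compactors. In: Proceedings of SODA 2025
10. Kriegel, H.-P., Schubert, M., Zimek, A.: Angle-based outlier detection in high-dimensional data. In: Proceedings of KDD 2008, pp. 444–452
11. Langberg, M., Schulman, L.J.: Universal ε-approximators for integrals. In: Proceedings of SODA 2010
12. Li, Y., Long, P.M., Srinivasan, A.: Improved bounds on the sample complexity of learning. J. Comput. Syst. Sci. **62**(3), 516–527 (2001)
13. Lin, H., Mirrokni, V., Woodruff, D.P.: Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047 (2026)
14. Matoušek, J.: Lectures on Discrete Geometry. Springer (2002)
15. Matoušek, J., Nikolov, A., Talwar, K.: Factorization norms and hereditary discrepancy. Int. Math. Res. Not. **2020**(3), 751–780 (2020)
16. Pham, N.: L1-depth revisited: a robust angle-based outlier factor in high-dimensional space. In: ECML PKDD 2018, LNAI 11051, pp. 105–121 (2019)
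17. Pham, N., Pagh, R.: A near-linear time approximation algorithm for angle-based outlier detection in high-dimensional data. In: Proceedings of KDD 2012, pp. 877–885
18. Phillips, J.M., Tai, W.M.: Near-optimal coresets of kernel density estimates. Discrete Comput. Geom. **63**, 867–887 (2020)
19. Serfling, R.: A depth function and a scale curve based on spatial quantiles. In: Statistical Data Analysis Based on the $L_1$-Norm and Related Methods, pp. 25–38. Birkhäuser (2002)
20. Talagrand, M.: Embedding subspaces of $L_1$ into $\ell_1^N$. Proc. Am. Math. Soc. **108**(2), 363–369 (1990)
21. Vardi, Y., Zhang, C.-H.: The multivariate L1-median and associated data depth. Proc. Natl. Acad. Sci. USA **97**(4), 1423–1426 (2000)
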